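# A Short Proof of the Error Bound for Asymmetric Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang and Plemmons stated that a random projection with i.i.d. finite-variance entries, symmetric or not, gives a nearly optimal rank-$k$ approximation of a matrix whose singular values $\sigma_j$ decay by a power law. We give a short proof from the scalar law of large numbers and the optimality of the truncated singular-value decomposition. For any fixed nondegenerate entry distribution and enough projections, the bound holds at every rank if the mean is zero. Otherwise it holds whenever the permitted excess squared error is larger than $\sigma_k^2$, hence at all sufficiently large ranks. This condition is absent from the original statement, and we show that it is necessary. Separately, we prove a conditional form of their formula for the second projection, for a uniformly random subspace, proportional dimensions, and vectors nearly orthogonal to the constant vector.

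**Index Terms**—random projection, low-rank approximation, compressible matrices, asymmetric distributions.

## I. INTRODUCTION

Low-rank approximation by random projection starts from the measurements

$$B=P_1^TA, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is an image and $P_1\in\mathbb R^{m\times \ell}$ has independent and identically distributed (i.i.d.) entries. Projecting the rows of $A$ onto the $k$ leading right singular vectors of $B$ gives a matrix $\tilde A_k$. It is compared with the truncated singular-value decomposition (SVD), $A_k$, through the bound

$$\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+2\epsilon\|A_k\|_F^2. \tag{2}$$

Bounds of this kind go back to Papadimitriou, Raghavan, Tamaki and Vempala [2], [3]. Motivated by optical masks, whose entries are nonnegative, Zhang and Plemmons [1, Theorem 7] stated that (2) holds with large probability for compressible $A$ and any entry distribution of finite variance. This is the result that ties their method to the truncated SVD, and we take it as their main theorem. Their argument uses a normal prior on the singular vectors, a central limit approximation, a modified sub-Gaussian concentration inequality, and a lemma in the limit $k,n\to\infty$.

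Their statement specifies neither $\epsilon$ nor the probability. Read as a claim for every $k$ and every $\epsilon$, it is false when the entries have nonzero mean, even for random singular vectors. The gap is in [1, Eq. (78)], where concentration is applied to vectors that depend on $P_1$. For nonzero mean and large $\ell$, we prove (2) for every $\epsilon>\sigma_k^2/(2\|A_k\|_F^2)$, and we give counterexamples for every $\epsilon$ below this threshold. The threshold tends to zero as $k\to\infty$, so the regime of their lemma is covered in full. For zero mean there is no threshold.

The closest earlier argument is that of Drineas, Kannan and Mahoney [4], applied to random projections in [5, Sec. 15.2]. It bounds the excess error by

$$2\sqrt k\,\|A^TA-\ell^{-1}B^TB\|_F. \tag{3}$$

This quantity need not tend to zero if the mean is nonzero or if $k$ is proportional to $\ell$. Saibaba and Międlar [6] treat many non-Gaussian projections for a related algorithm, but assume zero mean.

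We keep the trace comparison behind (3) and make two changes: the comparison subspace contains the mean row of $B$, and its dimension is capped at a constant. No prior, normal approximation, truncation of entries or exponential inequality is then needed. The other ingredients are familiar. Centering is a rank-one update of a Gram matrix [7]. Diagonal and off-diagonal terms can be treated separately under a second-moment assumption, as in [8], and the off-diagonal estimate is the usual one for sketched products [9].

Sec. II contains the proof, followed by a separate result on the second projection. Sec. III gives the counterexamples, and Sec. IV concludes.

## II. METHOD

### A. The Projection and Its Mean

Let $A\ne0$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and singular vectors $u_j,v_j$, and let $1\le k\le\min(m,n,\ell)$. Fix an SVD of $B$, and let $\Pi_r$ be the orthogonal projector onto its first $r$ right singular vectors. Thus $\tilde A_k=A\Pi_k$. We write $\mathbf 1$ for an all-ones vector.

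**Definition 1** ([1]). For $s>1/2$, the matrix $A$ is *$s$-compressible* if $\sigma_j\le\sigma_1j^{-s}$ for all $j$.

Such a matrix satisfies $\|A\|_F^2\le\zeta(2s)\sigma_1^2$, where $\zeta(2s)=\sum_{j\ge1}j^{-2s}$.

The entries of $P_1$ have a fixed distribution with finite positive variance. Scaling $P_1$ does not change $\Pi_r$, so we take the variance to be $1$ and call the mean $\mu$. The sample mean and sample covariance of the columns of $P_1$ are

$$\bar p=\ell^{-1}P_1\mathbf 1,\qquad S=\ell^{-1}P_1P_1^T-\bar p\bar p^T.$$

With $w=A^T\bar p$ and $\Delta=A^T(S-I)A$, we have

$$\ell^{-1}B^TB=A^TA+ww^T+\Delta. \tag{4}$$

Finally, put

$$\rho_\ell=E|S_{11}-1|+\sqrt{2/\ell}.$$

This number depends only on $\ell$ and the entry distribution. Since $S_{11}=\ell^{-1}\sum_t(p_{1t}-\mu)^2-(\bar p_1-\mu)^2$ and $E(\bar p_1-\mu)^2=1/\ell$, the $L^1$ law of large numbers gives $\rho_\ell\to0$.

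### B. Approximation Error

Set $b_k=0$ if $\mu=0$, and $b_k=\sigma_k^2$ otherwise.

**Theorem 1.** *For $s>1/2$ and $\eta>0$ there is a constant $C=C(s,\eta)$ such that, for every $s$-compressible $A$ and every $k$,*

$$\|A-\tilde A_k\|_F^2\le\|A-A_k\|_F^2+b_k+\eta\sigma_1^2 \tag{5}$$

*with probability at least $1-C\rho_\ell$.*

Because $\sigma_1^2\le\|A_k\|_F^2$, this gives (2) for every $\epsilon>b_k/(2\|A_k\|_F^2)$, with probability tending to one as $\ell\to\infty$. Taking $\eta=\epsilon$ and using $b_k\le k^{-2s}\sigma_1^2$ gives a uniform version.

**Corollary 1.** *Let $\epsilon,\delta>0$, let $A$ be $s$-compressible, and suppose that $\mu=0$ or $k\ge\epsilon^{-1/(2s)}$. Then (2) holds with probability at least $1-\delta$ once $\ell\ge\ell_0$. Here $\ell_0$ depends only on $s,\epsilon,\delta$ and the entry distribution, and not on $A,m,n$ or $k$.*

The proof of Theorem 1 uses one probabilistic estimate and one deterministic estimate.

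**Proposition 1.** $E\|\Delta\|_F\le\rho_\ell\|A\|_F^2$.

**Proof.** If $a_i^T$ are the rows of $A$, then

$$\Delta=\sum_i(S_{ii}-1)a_ia_i^T+\sum_{i<j}S_{ij}(a_ia_j^T+a_ja_i^T).$$

By the triangle inequality, the first sum has expected norm at most $E|S_{11}-1|\,\|A\|_F^2$.

For the second sum, write $S_{ij}=z_i^Tz_j/\ell$, where $z_i$ is row $i$ of $P_1$ minus its own average. The $z_i$ are independent, with mean zero and covariance $J=I-\mathbf 1\mathbf 1^T/\ell$. Hence $ES_{ij}^2=\operatorname{tr}(J^2)/\ell^2\le1/\ell$ for $i<j$. Also $ES_{ij}S_{i'j'}=0$ for distinct pairs $i<j$ and $i'<j'$, because some index occurs only once. The second sum therefore has expected squared norm at most

$$\frac4\ell\sum_{i<j}\|a_i\|^2\|a_j\|^2\le\frac2\ell\|A\|_F^4.$$

Take the square root and add the two bounds. ∎

**Proposition 2.** *For every orthogonal projector $Q$ of rank $r\le k$,*

$$\|A-\tilde A_k\|_F^2\le\|A(I-Q)\|_F^2+\|(I-Q)w\|^2+\sqrt{2r}\,\|\Delta\|_F. \tag{6}$$

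**Proof.** By (4),

$$\ell^{-1}\|B(I-Q)\|_F^2=\|A(I-Q)\|_F^2+\|(I-Q)w\|^2+\operatorname{tr}[\Delta(I-Q)].$$

By the Eckart–Young theorem, $\Pi_r$ minimizes the left side among projectors of rank $r$. Comparing $\Pi_r$ with $Q$ and dropping $\|(I-\Pi_r)w\|^2$ gives

$$\|A(I-\Pi_r)\|_F^2\le\|A(I-Q)\|_F^2+\|(I-Q)w\|^2+\operatorname{tr}[\Delta(\Pi_r-Q)].$$

The left side is at least $\|A-\tilde A_k\|_F^2$, since the range of $\Pi_k$ contains that of $\Pi_r$. For the trace, use Cauchy–Schwarz and $\|\Pi_r-Q\|_F^2\le2r$. ∎

**Proof of Theorem 1.** Choose $R=R(s,\eta)$ with $\sum_{j\ge R}j^{-2s}\le\eta/2$, and put $r=\min(k,R)$.

If $\mu\ne0$, let $Q$ project onto an $r$-dimensional space containing $w,v_1,\dots,v_{r-1}$. This is allowed because (6) holds for all $Q$ at once. If $\mu=0$, let $Q$ project onto the span of $v_1,\dots,v_r$.

In either case, $\|A(I-Q)\|_F^2$ is at most $\|A-A_k\|_F^2+b_k$ when $r=k$, and at most $\eta\sigma_1^2/2$ when $r=R$.

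The middle term of (6) vanishes if $\mu\neq0$. If $\mu=0$, its expectation is at most $E\|w\|^2=\|A\|_F^2/\ell\le\rho_\ell\|A\|_F^2$. By Proposition 1, the last two terms of (6) thus have total expectation at most $(1+\sqrt{2R})\zeta(2s)\rho_\ell\sigma_1^2$. By Markov's inequality, their sum exceeds $\eta\sigma_1^2/2$ with probability at most $C\rho_\ell$, where

$$C=2(1+\sqrt{2R})\,\zeta(2s)/\eta. \qquad ∎$$

This completes the proof of the main theorem. Nothing below is needed for it.

**Remark 1.** Subtracting the mean row from each row of $B$ before taking its SVD deletes $ww^T$ from (4). For this modified algorithm, the same proof gives (5) with $b_k=0$, whatever the mean.

**Remark 2.** For sub-Gaussian entries, including uniform and Bernoulli entries, the failure probability improves to $4e^{-c\ell}$, with $c>0$ depending on $s,\eta$ and the distribution. Indeed, let $p_t$ be the columns of $P_1$ and $y_t=A^T(p_t-\mu\mathbf 1)$. Then

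$$\Delta=\ell^{-1}\sum_t(y_ty_t^T-A^TA)-\bar y\bar y^T,$$

and $w=\bar y$ if $\mu=0$. Minkowski's inequality, applied to $\|y_t\|^2=\sum_j\sigma_j^2(u_j^T(p_t-\mu\mathbf 1))^2$, gives $(E\|y_t\|^{2q})^{1/q}=O(q)\|A\|_F^2$. We may therefore replace Markov's inequality by the following inequality [12], applied to both averages. If $\xi_t$ are i.i.d. centered vectors in a Hilbert space and $E\|\xi_t\|^q\le q!M^q/2$ for all integers $q\ge2$, then $\Pr(\|\bar\xi\|\ge uM)\le2e^{-\ell u^2/(2+2u)}$.

### C. The Second Projection

The reconstruction in [1] uses a second i.i.d. matrix $P_2\in\mathbb R^{n\times k_2}$. It returns $AP$, where

$$P=P_2(V^TP_2)^\dagger V^T$$

and $V\in\mathbb R^{n\times k}$ has orthonormal columns. For random $V$ and unit $x$, [1, Theorem 2] gives the asymptotic mean of $\|P^Tx\|^2$ as

$$\theta_n=\frac kn\left(1+\frac{n-k}{k_2-k-1}\right).$$

The Gaussian calculation is standard [10], and Dobriban and Liu [11] obtain the same factor for centered entries with a finite fourth moment. The mean can in fact be infinite (Sec. III-D), so an event of small probability must be removed. We record the following version. It has the restrictions stated, and we do not claim that its proof is shorter than the calculation in [1].

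**Theorem 2.** *Let $V$ be uniformly distributed and independent of $P_2$, whose entries have a fixed distribution with finite positive variance and any mean. Let $k/n\to\alpha$ and $k_2/n\to\beta$, where $0<\alpha<\beta<1$. There is a constant $L$ such that the event $G=\{\|P\|_2\le L\}$ has probability tending to one and, uniformly over unit vectors $x$,*

$$E\big(\|P^Tx\|^2\mid G\big)=\theta_n+o(1)+O\big((\mathbf 1^Tx)^2/n\big).$$

For an independent uniformly random $x$, the last term averages to $O(1/n)$. The proof is in the Appendix.

## III. EXAMPLES

In the first three examples $n=k+1$. Then $I-\Pi_k=xx^T$, where $x$ minimizes $\|Bx\|$ over unit vectors. Hence $\|A-\tilde A_k\|_F^2=\|Ax\|^2$.

### A. The Term $\sigma_k^2$ Is Sharp

Let $\mu\ne0$. Fix any $\sigma_1\ge\dots\ge\sigma_k>0$ obeying Definition 1, and a small $\tau>0$. Take $A=U\operatorname{diag}(\sigma_1,\dots,\sigma_k,\tau)$, where $U$ has orthonormal columns, the last being $\mathbf 1/\sqrt m$. Then

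$$B=H+\mu\tau\sqrt m\,\mathbf 1e_n^T,\qquad H=(P_1-\mu\mathbf 1\mathbf 1^T)^TA,\qquad E\|H\|_F^2=\ell\|A\|_F^2.$$

Since $\|Bx\|\le\|Be_1\|\le\|H\|_F$, we get $|\mu|\tau\sqrt{m\ell}\,|x_n|\le2\|H\|_F$. Thus $Ex_n^2=O(1/m)$, uniformly in $\ell$. The excess error is at least $\sigma_k^2(1-x_n^2)-\tau^2$.

Consequently, if $2\epsilon\|A_k\|_F^2<\sigma_k^2$ and $\tau$ is small enough, (2) fails with probability tending to one as $m\to\infty$, however large $\ell$ is.

### B. Random Singular Vectors Do Not Remove the Loss

Let $\mu\neq0$, fix $k$, and take $A=U\Sigma$. Here $\Sigma=\operatorname{diag}(1,2^{-s},\dots,n^{-s})$, and $U$ has uniformly random orthonormal columns, independent of $P_1$.

As $m,\ell\to\infty$, both $\Delta$ and $w-\mu A^T\mathbf 1$ tend to zero in probability, while $U^T\mathbf 1$ converges in law to a standard normal vector $g$. By (4), $B^TB/\ell$ converges in law to $\Sigma^2+\mu^2\Sigma gg^T\Sigma$.

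Almost surely all $g_j\neq0$. The limit then has simple eigenvalues, by strict interlacing, and $e_n$ is not an eigenvector. So the excess error $\|\Sigma x\|^2-n^{-2s}$ converges in law to a strictly positive variable. For small enough $\epsilon$, the limiting probability that (2) fails is arbitrarily close to one.

### C. Finite Variance Does Not Give an Exponential Rate

Take symmetric entries with $\Pr(|p|>t)\sim ct^{-3}$. Let $k=1$ and $A=\operatorname{diag}(1,1/2)$, padded with any number of zero rows. With probability at least $c'\ell^{-3/2}$, the first row of $P_1$ has squared norm at most $2\ell$ and $|p_{21}|>20\sqrt\ell$.

On this event, $|x_2|\,\|Be_2\|\le2\|Be_1\|$ gives $x_2^2\le0.08$. The error is then at least $0.92$, against an optimum of $0.25$, and (2) fails for $\epsilon=1/4$.

### D. The Unconditioned Mean in Theorem 2 Can Be Infinite

For $\{0,1\}$ Bernoulli entries, $P_2=[e_1,\dots,e_k,0,\dots,0]$ has positive probability. Write $V=Y(Y^TY)^{-1/2}$ with $Y$ standard Gaussian, and split $Y$ into its first $k$ rows $Y_1$ and the remaining rows $Y_2$. On this event, $\|P\|_F^2=k+\|Y_2Y_1^{-1}\|_F^2$.

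As in Step 3 of the Appendix, each column of $Y_2Y_1^{-1}$ has squared length distributed as $\chi^2_{n-k}/\chi^2_1$, which has infinite mean. Thus $E\|P^Tx\|^2=\infty$ for uniformly random $x$.

## IV. CONCLUSIONS

For compressible matrices and sufficiently many i.i.d. projections of finite positive variance, the bound of [1] follows from two elementary estimates. The fluctuations of the projection vanish by the law of large numbers. Its mean occupies at most one of the $k$ retained directions, at a cost of at most $\sigma_k^2$. This cost is sharp, is negligible at large rank, and disappears if the measurements are centered.

## REFERENCES

[1] Q. Zhang and R. J. Plemmons, "Image reconstruction from double random projection," *IEEE Trans. Image Process.*, vol. 23, 2014.

[2] C. H. Papadimitriou, P. Raghavan, H. Tamaki, and S. Vempala, "Latent semantic indexing: A probabilistic analysis," *J. Comput. Syst. Sci.*, vol. 61, 2000.

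[3] S. Vempala, *The Random Projection Method*. AMS, 2004.

[4] P. Drineas, R. Kannan, and M. W. Mahoney, "Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix," *SIAM J. Comput.*, vol. 36, pp. 158–183, 2006.

[5] M. W. Mahoney, "Lecture notes on randomized linear algebra," arXiv:1608.04481.

[6] A. K. Saibaba and A. Międlar, "Randomized low-rank approximations beyond Gaussian random matrices," arXiv:2308.05814.

[7] P. Honeine, "An eigenanalysis of data centering in machine learning," arXiv:1407.2904.

[8] P. Yaskov, "A short proof of the Marchenko–Pastur theorem," arXiv:1506.04922.

[9] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," in *Proc. FOCS*, 2006.

[10] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, "Practical sketching algorithms for low-rank matrix approximation," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

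[11] E. Dobriban and S. Liu, "Asymptotics for sketching in least squares regression," in *Proc. NeurIPS*, 2019.

[12] I. F. Pinelis and A. I. Sakhanenko, "Remarks on inequalities for large deviation probabilities," *Theory Probab. Appl.*, vol. 30, 1986.

[13] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

## APPENDIX: PROOF OF THEOREM 2

Normalize the variance to $1$. Let $D=\operatorname{diag}(d_1,\dots,d_{k_2})$ contain the singular values of $P_2/\sqrt n$ in decreasing order. We use two classical results.

(a) The empirical distribution of the $d_i^2$ converges weakly, in probability, to the Marchenko–Pastur law, whatever the entry distribution and its mean [13, Ch. 3]. This law is supported on $[(1-\sqrt\beta)^2,(1+\sqrt\beta)^2]$ and has positive density in the interior.

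(b) For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ [14, Theorem II.13].

Express $V$ in a full left singular basis of $P_2$, and let $W$ consist of its first $k_2$ rows. The rotated $V$ is still uniform and independent of $D$. The nonzero singular values of $P$ are those of

$$K=(DW)^\dagger D.$$

Define $D'$ from an independent Gaussian matrix in place of $P_2$, and put $K'=(D'W)^\dagger D'$. The assertions in Steps 1 and 2 hold with probability tending to one.

*Step 1: $K$ and $K'$ are bounded.* Let $i=\lfloor k/2\rfloor$ and $j=\lfloor(k+k_2)/2\rfloor$. Represent the rotated $V$ as $Y(Y^TY)^{-1/2}$ with $Y$ Gaussian. By (b), the top $i\times k$ and $j\times k$ blocks of $W$ have all singular values at least some constant $c>0$. Hence $\|DWy\|\ge cd_j\|y\|$ for all $y$, where $d_j>0$ by (a), and so $KW=I$.

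Given a unit vector $z$, choose $y$ with $\|y\|\le1/c$ such that $z-Wy$ vanishes in its first $i$ coordinates. Then

$$\|Kz\|=\|y+(DW)^\dagger D(z-Wy)\|\le\frac1c+\frac{d_i}{cd_j}\left(1+\frac1c\right).$$

By (a), this is at most a constant $L$. The same bound holds for $K'$. In particular $\Pr(G)\to1$.

*Step 2: $K$ is close to $K'$.* We have $K'=(W^TD'^2W)^{-1}W^TD'^2$, and the normal equations give $W^TD^2(I-WK)=0$. Therefore

$$K'-K=K'(I-WK)=K'(I-D'^{-2}D^2)(I-WK).$$

By (a), $D$ and $D'$ have the same positive, continuous limiting quantile function. So all but $o(n)$ diagonal entries of the middle factor are $o(1)$. By Step 1, all but $o(n)$ singular values of $K'-K$ are then $o(1)$, and the rest are at most $2L$. Thus $\|K'-K\|_F=o(\sqrt n)$, and

$$\|K\|_F^2=\|K'\|_F^2+o(n).$$

*Step 3: The Gaussian case.* For Gaussian $P_2$, complete $V$ to an orthogonal matrix $[V,V_\perp]$. The matrices $\Gamma_1=V^TP_2$ and $\Gamma_2=V_\perp^TP_2$ are independent and standard Gaussian, and $\|P\|_F^2=k+\|\Gamma_2\Gamma_1^\dagger\|_F^2$.

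The length of a column of $\Gamma_1^\dagger$ is the reciprocal of the distance from the corresponding row of $\Gamma_1$ to the span of the other rows. So each of the $k$ columns of $\Gamma_2\Gamma_1^\dagger$ has squared length distributed as a ratio $\chi^2_{n-k}/\chi^2_{k_2-k+1}$ of independent variables. This ratio has mean $(n-k)/(k_2-k-1)$ and variance $O(1/n)$. Hence $\|K'\|_F^2/n$ has mean $\theta_n$ and variance $O(1/n)$.

*Step 4: Conclusion.* Return to general $P_2$, and let $N=E(PP^T\mid G)$. Steps 2 and 3 show that $\|P\|_F^2/n-\theta_n\to0$ in probability. This quantity is bounded on $G$, so $\operatorname{tr}N/n=\theta_n+o(1)$.

Permuting the rows of $P_2$ and $V$ together preserves their law and the event $G$, and conjugates $P$ by the permutation. Hence $N=\nu I+\nu'\mathbf 1\mathbf 1^T/n$ for some scalars $\nu,\nu'$. Since $0\preceq N\preceq L^2I$, we have $|\nu'|\le L^2$. Taking traces gives $\nu=\theta_n+o(1)$, and

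$$E\big(\|P^Tx\|^2\mid G\big)=x^TNx=\nu+\nu'(\mathbf 1^Tx)^2/n. \qquad ∎$$
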